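\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Cset}{\mathbf{C}_{[0,1]}}
\newcommand{\Dset}{\mathbf{D}_{[0,1]}}
\newcommand{\eps}{\varepsilon}

\title{Ordering IGA Laplace Eigenfrequencies over the Entire Spectrum: A Sharp Threshold on the Mesh Ratio in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Galerkin discretization of the one-dimensional Dirichlet Laplacian by maximally smooth splines of degree $p$, on meshes generated by a $C^2$ reparametrization $\phi$ whose first and second derivatives do not vanish. Lamsahel, El Akri and Ratnani ordered the eigenfrequencies of certain pairs of such reparametrizations near the top of the range of the GLT symbol, and asked for an ordering across the entire range. We determine how far this is possible. For every $p\ge1$ there is a number $R_p>1$, given by the first zero of the solution of an Abel equation, such that another reparametrization can lower the symbol of $\phi$ across the entire range if and only if $\max\phi'/\min\phi'>R_p$. At or below this threshold, every competitor other than the mirror image of $\phi$ is less accurate than $\phi$ for a positive proportion of the eigenfrequencies on fine meshes. Arbitrarily close above the threshold, we construct smooth pairs for which, on all sufficiently fine meshes, every eigenfrequency is strictly ordered, including the lowest ones and the outliers. We also prove that $p(R_p-1)$ has a positive finite limit.
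\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}}Laplace operator, Isogeometric analysis, Reparametrization, GLT symbol, Ordering of eigenfrequencies, Sonine kernels.}

\section{Introduction}
Isogeometric Analysis (IGA) \cite{HCB} discretizes differential equations with the smooth splines of computer-aided design. One of its attractions is the quality of the discrete spectrum \cite{CRBH}. For the one-dimensional Laplacian on a uniform grid, this spectrum is well understood. The eigenvalues follow an explicit symbol up to a few outliers \cite{Ek}, and the outliers can be removed by a suitable choice of the spline space \cite{MSS,LMRSS,RMS}.

Less is known on non-uniform grids. Images of a uniform grid under a concave or convex map, called a reparametrization, were used in \cite{EMZ} to restore the uniform observability of discrete waves. Their spectral distribution is given by the theory of Generalized Locally Toeplitz (GLT) sequences \cite{GS}, and was studied in \cite{BS,Bi}.

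The comparison of two reparametrizations was initiated by Lamsahel, El Akri and Ratnani \cite{LER0,LER}. They show that a strict inequality between two symbols on a closed interval orders the eigenfrequencies in that interval \cite[Theorem 4.1]{LER}. They obtain such an inequality near the top of the range, for pairs with the same minimal slope \cite[Theorems 4.2 and 4.3]{LER}. The rest of the range, and the construction of a set of reparametrizations ordered across the entire range, are left open in \cite[Section 6]{LER}. We know of no later progress on these problems. Galerkin eigenvalues are upper bounds for the exact ones, so an ordering across the entire range means that one mesh is more accurate than the other throughout the spectrum, with the same number of unknowns. We therefore ask: \textsl{Which reparametrizations can be improved upon at all frequencies simultaneously?} The answer turns out to depend only on the ratio between the largest and the smallest slope.

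\subsection{Main results}
Let $p,n\ge1$, $h=1/n$ and $N=n+p-2$. We work with the sets
\begin{align*}
\Dset&=\{\phi\in C^1([0,1]):\ \phi'>0,\ \phi(0)=0,\ \phi(1)=1\},\\
\Cset&=\{\phi\in\Dset\cap C^2([0,1]):\ \phi''>0\text{ on }[0,1]\text{ or }\phi''<0\text{ on }[0,1]\},
\end{align*}
the second being the admissible set of \cite{LER}. We write
\[
m_\phi=\min\phi',\qquad \overline m_\phi=\max\phi',\qquad \rho(\phi)=\overline m_\phi/m_\phi ,
\]
and call $\rho(\phi)$ the \emph{mesh ratio}. Let $\lambda^\phi_{1,h}\le\dots\le\lambda^\phi_{N,h}$ be the IGA eigenvalues, and let $\Psi_\phi/\pi$ be the limiting distribution function of the numbers $h(\lambda^\phi_{k,h})^{1/2}$. The eigenfrequency symbol is $x\mapsto\Psi_\phi^{-1}(\pi x)$, so a larger $\Psi_\phi$ means lower eigenfrequencies. For every $p\geq1$, Definition \ref{def:R} provides a number $R_p\in(1,\infty)$ with the following properties.

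\begin{enumerate}
\item \emph{Obstruction.} Let $\phi\in\Dset$ satisfy $\rho(\phi)\le R_p$, and let $\psi\in\Dset$ be arbitrary. Unless $\psi'$ is a rearrangement of $\phi'$, there is $c>0$ such that, for all large $n$,
\[
\lambda^\psi_{k,h}>\lambda^\phi_{k,h}\quad\text{for at least $cn$ indices $k$}
\]
(Theorem \ref{thm:obs}). Within $\Cset$, the exceptions are only $\phi$ and its mirror image $1-\phi(1-\cdot)$.

\item \emph{Construction.} For every $\phi\in\Cset$ with $\rho(\phi)>R_p$ there is a polynomial $\zeta$ such that the maps $\phi+\sigma\zeta$, with $|\sigma|$ small, belong to $\Cset$ and have symbols that are strictly ordered across the entire range (Theorem \ref{thm:chain}). Thus, for $\phi\in\Cset$,
\[
\exists\,\psi\in\Cset:\ \Psi_\psi\ge\Psi_\phi\ \text{ and }\ \Psi_\psi\not\equiv\Psi_\phi
\qquad\Longleftrightarrow\qquad \rho(\phi)>R_p .
\]

\item \emph{Individual eigenfrequencies.} If $\phi$ in item 2 is $C^\infty$, then any two of the maps $\phi+\sigma\zeta$ have strictly ordered eigenvalues for all large $n$ and all $k_0\le k\le N$, where $k_0$ does not depend on $n$ (Theorem \ref{thm:k0}). Moreover, for every $R>R_p$ there are smooth $\phi,\psi\in\Cset$ with mesh ratios less than $R$ such that, for all large $n$,
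\[
\lambda^\psi_{k,h}<\lambda^\phi_{k,h}\qquad\text{for every }k=1,\dots,N
\]
(Theorem \ref{thm:all}). Hence $R_p$ is also the exact threshold for the existence of such pairs.

\item \emph{Size of the threshold.} There is $\ell_\infty\in(0,\infty)$ such that $R_p=1+\ell_\infty/(2p)+o(1/p)$ as $p\to\infty$ (Corollary \ref{cor:asym}).
\end{enumerate}

The obstruction comes from an Abel inversion of $\Psi_\phi$. Inverting a phase-space area in this way is a classical idea in semiclassical inverse problems \cite{CdV}, and we carry it out with Sonine's associate kernels \cite{SC}. Here the associate kernel is positive only up to the point $\log R_p$. The main difficulty is to prove that no further obstruction exists beyond that point. This rests on a third-order inequality for the spline dispersion relation, which we establish in every degree.

\subsection{Outline of the Paper}
Section \ref{sec:prelim} recalls the discretization and its symbol. In Section \ref{sec:symbol}, we prove the inequality for the dispersion relation and define $R_p$. Section \ref{sec:order} contains the obstruction and the construction. In Section \ref{sec:indiv}, we treat the lowest eigenfrequencies and the outliers, whose order the spectral distribution does not determine. Section \ref{sec:concl} collects some comments and open questions.

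\section{Preliminaries}\label{sec:prelim}
The problem $-u''=\lambda u$ on $(0,1)$, $u(0)=u(1)=0$, has the eigenvalues $\lambda_k=(k\pi)^2$ and the normalized eigenfunctions $u_k(x)=\sqrt2\sin(k\pi x)$. The norm of $L^2(0,1)$ is denoted by $\|\cdot\|$.

\subsection{Galerkin B-spline IGA Discretization}
Let $\mathbb S^p$ be the space of $C^{p-1}$ splines of degree $p$ with breakpoints $0,h,\dots,1$, and let $N^p_0,\dots,N^p_{N+1}$ be its B-spline basis on the open knot vector. This basis is stable: $\|\sum_jc_jN_j^p\|^2$ is comparable to $h\sum_jc_j^2$, with constants depending only on $p$ \cite{Sch}. The functions $N_1^p,\dots,N^p_N$ span the subspace $\mathbb S_0^p$ of splines vanishing at $0$ and $1$. For $\phi\in\Dset$, the Galerkin space is $V_h=\{z\circ\phi^{-1}:z\in\mathbb S^p_0\}$, and the $\lambda^\phi_{k,h}$ are the eigenvalues of $M_\phi^{-1}K_\phi$, where
\begin{equation}\label{eq:KM}
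(K_\phi)_{ij}=\int_0^1\frac{(N_i^p)'(N_j^p)'}{\phi'}\,dx,\qquad
(M_\phi)_{ij}=\int_0^1\phi'N_i^pN_j^p\,dx,\qquad 1\le i,j\le N .
\end{equation}
By the min-max principle, $\lambda^\phi_{k,h}\ge\lambda_k$. A map and its mirror image have the same eigenvalues.

\subsection{The IGA GLT-Symbol}
When $\phi$ is the identity, $hK_\phi$ and $h^{-1}M_\phi$ agree, outside two corners of fixed size, with Toeplitz matrices generated by functions $f_p\ge0$ and $g_p>0$. By Poisson summation (see \cite{GS,Ek}),
\begin{equation}\label{eq:ep}
e_p(\theta):=\frac{f_p(\theta)}{g_p(\theta)}=\frac{\sum_{j\in\mathbb Z}(\theta+2\pi j)^{-2p}}{\sum_{j\in\mathbb Z}(\theta+2\pi j)^{-2p-2}} .
\end{equation}
The function $e_p$ is strictly increasing on $[0,\pi]$ \cite{Ek}. We set $s_p=\sqrt{e_p(\pi)}$ and denote by $\Theta:[0,s_p]\to[0,\pi]$ the inverse of $\sqrt{e_p}$, extended by $\Theta=\pi$ on $[s_p,\infty)$. By \eqref{eq:ep}, $e_p(\theta)$ is a weighted mean of the numbers $(\theta+2\pi j)^2\ge\theta^2$, so $\Theta(s)\le s$. The same formula shows that $\Theta$ is analytic at $0$, with
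\begin{equation}\label{eq:taylor}
\Theta(s)=s-\frac{c_p}{2}s^{2p+1}+O(s^{2p+3}),\qquad c_p=\sum_{j\ne0}(2\pi j)^{-2p}.
\end{equation}
The function denoted by $\Psi^p_\phi$ in \cite{LER} is the area of $\{(x,\theta)\in[0,1]\times[0,\pi]:\sqrt{e_p(\theta)}\le y\phi'(x)\}$, that is,
\[
\Psi_\phi(y)=\int_0^1\Theta(y\phi'(x))\,dx,\qquad y\ge0 .
\]
Note that $\Psi_\phi(y)=\pi$ if and only if $y\ge s_p/m_\phi$. The range of the eigenfrequency symbol is $[0,s_p/m_\phi]$.

\begin{theorem}[Discrete Weyl's law, {\cite[Theorem 10.16]{GS}, \cite{Bi,LER}}]\label{thm:weyl}
For $\phi\in\Dset$,
\[
\lim_{n\to\infty}\frac1N\,\#\Big\{k:\ h\sqrt{\lambda^\phi_{k,h}}\le y\Big\}=\frac1\pi\Psi_\phi(y)\qquad\text{uniformly in }y\ge0 .
\]
\end{theorem}
Here uniform convergence follows from pointwise convergence, because the limit is a continuous distribution function.

\section{Symbol analysis}\label{sec:symbol}
This section studies the reciprocal of the discrete group velocity on a logarithmic frequency scale,
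\[
\kappa_p(u)=\Theta'(s_pe^{-u}),\qquad u>0 .
\]
We begin with a lemma on the series in \eqref{eq:ep}. For even $\nu\ge4$, put
\[
b_j(t)=je^t+(j+1)e^{-t},\qquad S_\nu=\sum_{j\in\mathbb Z}b_j^{-\nu},\qquad a_\nu=\frac{S_\nu'}{S_\nu},\qquad \eps_\nu=\nu^2-a_\nu^2-a_\nu' .
\]
The function $S_\nu$ is even, so $a_\nu(0)=0$. The terms $j=0,-1$ add up to $2\cosh\nu t$, and $\eps_\nu$ measures the effect of the other terms.

\begin{lemma}\label{lem:ric}
Let $r\ge4$ be even, $q=r+2$, $\delta=(\eps_r-\eps_q)/2$ and $P=a_r'+a_q'$. For $t\ge0$ and $\nu\in\{r,q\}$:
\begin{itemize}
\item[(a)] $0<\eps_r\le0.37\sech rt$, \ $0<\eps_q\le0.1$, \ and \ $0\le a_\nu\le\nu-\eps_\nu$;
\item[(b)] $P>0$, \ $\delta'<P$, \ and \ $\delta'\le0.03\,q^2$;
\item[(c)] $0\le\nu\tanh\nu t-a_\nu\le t\sup\eps_\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w_j=b_j^{-\nu}/S_\nu$ and $z_j=-b_j'/b_j$. Then $\sum w_j=1$, $a_\nu=\nu\sum w_jz_j$, $z_j'=z_j^2-1$ and $w_j'=(\nu z_j-a_\nu)w_j$. Differentiation gives
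\begin{gather}
\eps_\nu=\nu(\nu+1)\sum_jw_j(1-z_j^2),\qquad
a_\nu'=\nu^2\sum_{i<j}w_iw_j(z_i-z_j)^2-\frac{\eps_\nu}{\nu+1},\label{eq:var}\\
\eps_\nu'=\nu(\nu+1)\sum_jw_j(1-z_j^2)\big((\nu+2)z_j-a_\nu\big).\label{eq:epsprime}
\end{gather}
We have $z_0=1$ and $z_{-1}=-1$. For $j\ne0,-1$, the number $\varrho_j=(1-z_j)/2=je^t/b_j$ lies in $[1/3,1)$, so $-1<z_j\le1/3$. In particular, $\eps_\nu>0$.

For $j\neq0,-1$ we have $b_j^2\ge4j(j+1)\ge8$. Since $\sum_{j\ge1}(4j(j+1))^{-2}=(\pi^2/3-3)/16<0.0182$,
\[
0<S_\nu-2\cosh\nu t\le0.0364\cdot8^{2-\nu/2}.
\]
Hence $w_0\ge0.49$ and $\eps_\nu\le0.0182\,\nu(\nu+1)8^{2-\nu/2}\sech\nu t$. This gives the first two bounds in (a).

Next, for $j\ne0,-1$, we have $w_j=w_{-1}\varrho_j^\nu|j|^{-\nu}$ and $1-z_j^2=4\varrho_j(1-\varrho_j)$. As $(\nu+1)\varrho^{\nu+1}(1-\varrho)\le1/e$ on $[0,1]$,
\[
\eps_\nu\le C_\nu\,\nu w_{-1},\qquad C_\nu=\frac4e\sum_{j\ne0,-1}|j|^{-\nu},\qquad C_r\le C_4<1.72,\quad C_q\le C_6<1.53 .
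\]
Thus $\nu-a_\nu\ge2\nu w_{-1}\ge\eps_\nu$. Keeping only the pair $(i,j)=(-1,0)$ in \eqref{eq:var} gives $a_\nu'\ge(1.96\,\nu/C_\nu-0.2)\eps_\nu$, whence
\begin{equation}\label{eq:aprime}
a_r'\ge r\eps_r,\qquad a_q'\ge(q+1)\eps_q .
\end{equation}
So $P>0$ and $a_\nu\ge0$, and (a) is proved. By \eqref{eq:epsprime}, $-2(\nu+1)\eps_\nu\le\eps_\nu'\le(\nu+2)\eps_\nu/3$. Therefore $\delta'\le q\eps_r/6+(q+1)\eps_q$, and (b) follows from \eqref{eq:aprime}, (a) and $q\ge6$. Finally, $Y=\nu\tanh\nu t-a_\nu$ solves $Y'=-(\nu\tanh\nu t+a_\nu)Y+\eps_\nu$ with $Y(0)=0$, which gives (c).
\end{proof}

Part (iii) of the next result is the third-order inequality mentioned in the introduction.

\begin{proposition}\label{prop:kappa}
For every $p\ge1$, the kernel $\kappa=\kappa_p$ has the following properties.
\begin{itemize}
\item[(i)] The function $\sqrt u\,\kappa(u)$ extends to a positive $C^\infty$ function on $[0,\infty)$.
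\item[(ii)] The function $\kappa-1$ is integrable, and $\int_0^\infty(\kappa-1)\,du\le0$.
\item[(iii)] For some $\gamma$, the function $e^{\gamma u}\kappa'(u)$ is strictly increasing on $(0,\infty)$.
\end{itemize}
One can take $\gamma=2$ for $p=1$, and $\gamma=4p+6$ for $p\ge2$.
\end{proposition}

\begin{proof}
Property (ii) follows from \eqref{eq:taylor} and $\Theta(s)\le s$, since
\[
\int_0^\infty(\kappa-1)\,du=\int_0^{s_p}\frac{\Theta'(s)-1}{s}\,ds=\frac{\pi-s_p}{s_p}+\int_0^{s_p}\frac{\Theta(s)-s}{s^2}\,ds .
\]
For $p=1$ we have $e_1=6(1-\cos\theta)/(2+\cos\theta)$. With $z=e^{-2u}$, this gives
\begin{equation}\label{eq:p1}
\kappa_1=\frac1{(1+2z)\sqrt{1-z}},\qquad e^{2u}\kappa_1'=\frac{3(1-2z)}{(1+2z)^2(1-z)^{3/2}} .
\end{equation}
The $z$-derivative of the last expression has the sign of $-9+20z-20z^2<0$. This proves (i) and (iii) for $p=1$. From now on $p\ge2$, $r=2p$ and $q=r+2$, so that $q\ge6$ and $r\ge2q/3$.

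\emph{Step 1: a parametrization.} Put $\theta=\pi(1-\tau)$ with $\tau=\tanh t$, $t\ge0$. Then $\theta+2\pi j=\pi b_j/\cosh t$, so $s=\sqrt{e_p(\theta)}=\pi\sech t\,(S_r/S_q)^{1/2}$. In this proof primes denote $t$-derivatives, except in $\kappa'=d\kappa/du$. The variable $u=\log(s_p/s)$ satisfies
\[
U:=u'=\tau+D,\qquad D:=\frac{a_q-a_r}2,\qquad D'=q+r-D(a_q+a_r)+\delta .
\]
By Lemma \ref{lem:ric}(a),
\begin{equation}\label{eq:D}
D\le1\quad\Longrightarrow\quad D'\ge(q-a_q)+(r-a_r)-\eps_q/2>0 .
\end{equation}
Since $D(0)=0$, we get $D>0$ and $U>0$ for $t>0$, and $u''(0)>0$. As $u$ is even and analytic in $t$, the quantity $\pi-\theta$ is an odd analytic function of $\sqrt u$ with positive derivative. Now (i) follows from $\kappa=s^{-1}\,d(\pi-\theta)/du$.

\emph{Step 2: reduction to a sign condition.} Set $G=D'+1-D^2$, so that $U'=G+U(D-\tau)$. From $\kappa=\pi/(sU\cosh^2t)$ we obtain $\kappa'=-\kappa G/U^2$. Differentiating the equation for $D'$ gives
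\[
G'+2a_qG=-Q,\qquad Q:=2a_q(D^2-1)+DP-\delta' .
\]
With $\gamma=2q+2$, these identities yield
\[
\frac{d}{dt}\big(e^{\gamma u}\kappa'\big)=-\frac{e^{\gamma u}\kappa}{U^2}\,\mathcal E,\qquad
\mathcal E:=-Q+\Lambda G-\frac{3G^2}U,\qquad \Lambda:=2(qD-a_q)+(2q+4)\tau .
\]
We must show that $\mathcal E<0$ for $t>0$. If $G\le0$, then $D>1$ by \eqref{eq:D}. In this case $Q>0$ and $\Lambda>0$ by Lemma \ref{lem:ric}, so $\mathcal E<0$. The same argument gives $G'<0$ at every zero of $G$. Hence $G$ stays negative once it is negative.

\emph{Step 3: location of the set $\{G>0\}$.} Let $H(x)=(x\tanh x)'$. Lemma \ref{lem:ric}(c) gives
\begin{equation}\label{eq:comp}
D\ge\frac1{2t}\int_{rt}^{qt}H\,dx-0.05\,t,\qquad a_\nu'\ge\nu^2\sech^2\nu t-\eps_\nu,\qquad a_q'\le q^2\sech^2qt+0.2\,qt .
\end{equation}
The derivatives of $H(x)$ and of $x\sech x$ have the sign of $1-x\tanh x$. On any compact interval of $[0,\infty)$, both functions therefore attain their minimum at an endpoint. We have
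\[
H(\tfrac23)>1.02,\qquad H(1)>H(\tfrac32)>1.176,\qquad \sech1>\tfrac32\sech\tfrac32 .
\]
At $t=1/q$ we have $[rt,qt]\subset[\frac23,1]$, so $D>1$. At $t=3/(2q)$ we have $[rt,qt]\subset[1,\frac32]$, so $D>1.16$ and
\begin{equation}\label{eq:sech}
r\sech\frac{3r}{2q}\ge q\sech\frac32 .
\end{equation}
At this second point, $2D'=a_q'-a_r'\le0.3+0.37\sech1<0.54$, and so $G<1.27-1.16^2<0$. In view of \eqref{eq:D} and Step 2,
\[
D<1\ \Longrightarrow\ qt<1,\qquad\qquad G>0\ \Longrightarrow\ qt<3/2 .
\]

\emph{Step 4: the sign of $\mathcal E$ where $G>0$.} Here $\tau\le t<3/(2q)\le1/4$. By Lemma \ref{lem:ric}(c) and $\max_{x\ge0}x\sech^2x=0.447\ldots$,
\[
2(qD-a_q)=ra_q-qa_r\le2q\,rt\sech^2rt+0.37\,qt\le0.9\,q+0.56 .
\]
Also $(2q+4)\tau\le4$. Hence $\Lambda\le1.66\,q$, and maximizing over $G$ gives
\begin{equation}\label{eq:disc}
\Lambda G-3G^2/U\le(1.66\,q)^2U/12\le0.23\,(D+\tfrac14)\,q^2 .
\end{equation}
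If $D\ge1$, then \eqref{eq:comp} and \eqref{eq:sech} give $P\ge2q^2\sech^2\frac32-0.47\ge0.34\,q^2$. Therefore
\[
\mathcal E/q^2\le-0.34D+0.03+0.23(D+\tfrac14)<0 .
\]
If $D<1$, then $qt<1$. Thus $a_\nu\le0.77\nu$ and $P\ge(q^2+r^2)\sech^21-0.47\ge0.59\,q^2$, so that
\[
-Q/q^2\le0.26(1-D^2)-0.59D+0.03 .
\]
For $\frac23\le D<1$, adding \eqref{eq:disc} gives $\mathcal E/q^2\le0.3475-0.36D-0.26D^2<0$. For $D<\frac23$, we have $U<1$ and $G\ge(q+r)(1-0.77D)\ge0.8\,q$. Then $\mathcal E\le0.29\,q^2+0.8\,q\,(1.66\,q-2.4\,q)<0$, which completes the proof.
\end{proof}

We now pass to the associate kernel of $\kappa$ in the sense of Sonine \cite{SC}. Kernels are extended by zero to $u<0$, and $*$ denotes convolution on $\mathbb R$.

\begin{proposition}\label{prop:sonine}
Let $\kappa$ be any kernel with properties (i)--(iii) of Proposition \ref{prop:kappa}. Then the Abel equation
\begin{equation}\label{eq:abel}
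\int_0^v\kappa(v-u)\,\eta(u)\,du=1,\qquad v>0,
\end{equation}
has a unique locally integrable solution. The function $\sqrt u\,\eta(u)$ is smooth on $[0,\infty)$, is positive at $0$, and has a first zero $\ell\in(0,\infty)$. The function $Z=\kappa*(\eta\mathbf 1_{(0,\ell)})$ is $C^1$ on $(0,\infty)$, and
\begin{equation}\label{eq:Z}
Z=1\ \text{ on }(0,\ell],\qquad Z'(v)=\int_0^\ell\eta(u)\,\kappa'(v-u)\,du>0\quad\text{for }v>\ell .
\end{equation}
Moreover, $\eta$ takes negative values in every interval $(\ell,v)$.
\end{proposition}

\begin{proof}
The existence argument is standard. Let $\alpha(u)=u^{-1/2}$. By (i), $A=\alpha*\kappa$ is smooth on $[0,\infty)$ and $A(0)>0$. Since $\alpha*\alpha=\pi$, equation \eqref{eq:abel} is equivalent to
\begin{equation}\label{eq:volterra}
A(0)\eta+A'*\eta=\alpha .
\end{equation}
This Volterra equation of the second kind has the unique solution $\eta=(\alpha+B*\alpha)/A(0)$, with a smooth resolvent kernel $B$. This gives the regularity of $\eta$ and its sign near $0$.

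Suppose that $\eta\ge0$ everywhere. Taking Laplace transforms in \eqref{eq:abel}, we find
\[
\int_0^\infty e^{-zu}\eta\,du=\Big(1+z\int_0^\infty e^{-zu}(\kappa-1)\,du\Big)^{-1},\qquad z>0 .
\]
Letting $z\downarrow0$ gives first $\int\eta=1$, and then $\int u\eta\,du=\int(\kappa-1)\,du\le0$. This is impossible, so $\ell$ is finite.

The formulas for $Z$ and $Z'$ in \eqref{eq:Z} are immediate. Since $\eta(u)=O(|u-\ell|)$ near $\ell$ and $\kappa'(u)=O(u^{-3/2})$ near $0$, dominated convergence shows that $Z'(\ell^+)$ exists. By \eqref{eq:abel},
\begin{equation}\label{eq:Z1}
Z(v)-1=-\int_\ell^v\eta(u)\,\kappa(v-u)\,du,\qquad v>\ell,
\end{equation}
which is $O((v-\ell)^{3/2})$ as $v\downarrow\ell$. Hence $Z'(\ell^+)=0$. By (iii), the function
\[
e^{\gamma v}Z'(v)=\int_0^\ell e^{\gamma u}\eta(u)\;e^{\gamma(v-u)}\kappa'(v-u)\,du
\]
is strictly increasing for $v>\ell$, and so it is positive. Finally, $Z(v)>1$ and \eqref{eq:Z1} give the last assertion.
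\end{proof}

\begin{definition}[Critical mesh ratio]\label{def:R}
Let $\eta_p$ be the solution of \eqref{eq:abel} for $\kappa=\kappa_p$, and let $\ell_p$ be its first zero. We set $R_p=e^{\ell_p}$.
\end{definition}

\begin{corollary}\label{cor:asym}
Let $\kappa_\infty$ be the derivative of the inverse function of $x\mapsto x\tanh x$, $x>0$. Then $\kappa_\infty$ has properties (i)--(iii). If $\ell_\infty$ is the first zero of its associate kernel, then $2p\log R_p\to\ell_\infty$ as $p\to\infty$.
\end{corollary}

\begin{proof}
We use the notation of Step 1 above, with $t=x/r$ and $r=2p$. For $\nu\in\{r,q\}$ we have $S_\nu(x/r)=2\cosh(\nu x/r)+O(2^{-r})$, locally uniformly in $x\in\mathbb C$. Consequently,
\[
ru\to x\tanh x,\qquad r(\pi-\theta)\to\pi x,\qquad s\to\pi,
\]
locally uniformly in a complex neighborhood of the real axis. The odd analytic extension of $\sqrt{x\tanh x}$ has a positive derivative on $\mathbb R$. By the analytic inverse function theorem and $\kappa_p=s^{-1}d(\pi-\theta)/du$, it follows that $\sqrt v\,\kappa_p(v/r)\to\sqrt v\,\kappa_\infty(v)$ with all derivatives, locally uniformly on $[0,\infty)$.

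The kernel $\kappa_\infty$ satisfies (i). It satisfies (ii) because $\kappa_\infty-1$ decays exponentially and has integral $\lim_{x\to\infty}(x-x\tanh x)=0$. Since $(4p+6)/r\to2$, the function $e^{2v}\kappa_\infty'(v)$ is nondecreasing. It is analytic and not constant, so (iii) holds as well. Let $\eta_\infty$ be the associate of $\kappa_\infty$. The associate of $\kappa_p(\cdot/r)$ is $r^{-1}\eta_p(\cdot/r)$, so \eqref{eq:volterra} shows that $r^{-1}\sqrt v\,\eta_p(v/r)\to\sqrt v\,\eta_\infty(v)$ locally uniformly on $[0,\infty)$. The limit is positive on $[0,\ell_\infty)$ and takes negative values arbitrarily close to $\ell_\infty$. Hence $r\ell_p\to\ell_\infty$.
\end{proof}

\begin{remark}
The equality $Z'(\ell^+)=0$ forces $\kappa'$ to be positive somewhere in $(0,\ell)$. By \eqref{eq:p1}, this gives $R_1>\sqrt2$. Truncated power series for $\sqrt u\,\eta(u)$ suggest $R_1\approx1.84$ and $\ell_\infty\approx1.8$. These two decimal values are not certified and are not used below.
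\end{remark}

\section{Impact of the mesh ratio on the ordering of eigenfrequencies}\label{sec:order}
In this section, we show that $R_p$ separates the reparametrizations that can be improved across the entire range from those that cannot. We write $\kappa,\eta,\ell$ for $\kappa_p,\eta_p,\ell_p$, and start by recovering the distribution of $\phi'$ from $\Psi_\phi$.

\begin{lemma}\label{lem:inv}
For $\phi\in\Dset$ and $b>0$, with $y_u=s_pe^u/b$,
\[
\int_0^\infty\eta(u)\,\frac{\pi-\Psi_\phi(y_u)}{y_u}\,du=\int_0^1(b-\phi'(x))_+\,dx .
\]
\end{lemma}

\begin{proof}
Let $a>0$, $F_a(t)=e^t\mathbf 1_{\{t>\log a\}}$ and $y=s_pe^{-v}$. The substitution $s=ye^t$ gives
\[
\frac{\pi-\Theta(ay)}y=\frac1y\int_{ay}^\infty\Theta'(s)\,ds=(\kappa*F_a)(v).
\]
By \eqref{eq:abel}, $(\eta*\kappa*F_a)(v)=\int_{-\infty}^vF_a=(e^v-a)_+$. Take $v=\log b$ and $a=\phi'(x)$, and integrate in $x$.
\end{proof}

\begin{theorem}[Obstruction]\label{thm:obs}
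Let $\phi,\psi\in\Dset$ with $\rho(\phi)\le R_p$, and assume that $\psi'$ and $\phi'$ are not equimeasurable. Then
\[
\Psi_\psi(y)<\Psi_\phi(y)\qquad\text{for some }y\in Y_\phi:=[s_p/\overline m_\phi,\ s_p/m_\phi].
\]
Consequently, there is $c>0$ such that, for all large $n$, $\lambda^\psi_{k,h}>\lambda^\phi_{k,h}$ for at least $cn$ indices $k$.
\end{theorem}

\begin{proof}
Suppose that $\Psi_\psi\ge\Psi_\phi$ on $Y_\phi$. Then both functions equal $\pi$ on $[s_p/m_\phi,\infty)$. We apply Lemma \ref{lem:inv} to $\phi$ and $\psi$ with $b=\overline m_\phi$. Since $\phi'\le b$ and $\int\phi'=\int\psi'=1$, subtraction gives
\[
\int_0^{\log\rho(\phi)}\eta(u)\,\frac{\Psi_\psi(y_u)-\Psi_\phi(y_u)}{y_u}\,du=-\int_0^1(\psi'-\overline m_\phi)_+\,dx\le0 .
\]
As $\log\rho(\phi)\le\ell$, the kernel $\eta$ is positive inside the interval of integration. Hence $\psi'\le\overline m_\phi$, and $\Psi_\psi=\Psi_\phi$ on $[s_p/\overline m_\phi,\infty)$. Lemma \ref{lem:inv} now gives $\int(b-\psi')_+=\int(b-\phi')_+$ for all $b\le\overline m_\phi$. For $b>\overline m_\phi$, both sides equal $b-1$. Differentiating in $b$ shows that $\psi'$ and $\phi'$ are equimeasurable, a contradiction.

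Let $y$ satisfy $\Psi_\psi(y)<\Psi_\phi(y)$. By Theorem \ref{thm:weyl}, the number of indices with $h^2\lambda^\phi_{k,h}\le y^2<h^2\lambda^\psi_{k,h}$ is $N(\Psi_\phi(y)-\Psi_\psi(y))/\pi+o(N)$.
\end{proof}

\begin{remark}
In $\Cset$ the derivatives are monotone, so they are equimeasurable only for equal or mirrored maps. For any other pair in $\Cset$ with both mesh ratios at most $R_p$, the theorem applies in both directions, and the two families of eigenfrequencies must cross. It also limits \cite[Theorem 4.2]{LER}, which gives $\Psi_{\phi_1}>\Psi_{\phi_2}$ on an interval $(s_p/\phi_2'(x_0),s_p/\phi_2'(0))$, $x_0<1$, for suitable convex pairs. If $\rho(\phi_2)\le R_p$, the opposite inequality necessarily holds somewhere between $s_p/\phi_2'(1)$ and $s_p/\phi_2'(x_0)$.
\end{remark}

For the converse we use a strong form of ordering. Its last two conditions will control the two ends of the spectrum in Section \ref{sec:indiv}.

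\begin{definition}
For $\phi,\psi\in\Cset$, we say that $\psi$ \emph{dominates} $\phi$ if
\begin{itemize}
\item[(D1)] $\Psi_\psi(y)>\Psi_\phi(y)$ for all $0<y<s_p/m_\phi$;
\item[(D2)] $\int_0^1(\psi')^{2p+1}dx<\int_0^1(\phi')^{2p+1}dx$;
\item[(D3)] $\psi'(0)>\phi'(0)$ and $\psi'(1)>\phi'(1)$.
\end{itemize}
\end{definition}

Condition (D1) is the ordering across the entire range sought in \cite{LER}. Note that (D3) implies $m_\psi>m_\phi$.

\begin{theorem}[Ordering across the entire range]\label{thm:chain}
Let $\phi\in\Cset$ with $\rho(\phi)>R_p$. There are a polynomial $\zeta$ and $\sigma_0>0$ such that $\phi+\sigma\zeta\in\Cset$ for $|\sigma|\le\sigma_0$, and $\phi+\sigma_2\zeta$ dominates $\phi+\sigma_1\zeta$ whenever $-\sigma_0\le\sigma_1<\sigma_2\le\sigma_0$.
\end{theorem}

\begin{proof}
By reflection, we may assume that $\phi''>0$. For $\zeta\in C^1([0,1])$ with $\zeta(0)=\zeta(1)=0$, set
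\[
J(\phi,\zeta,y)=y^{-2p}\int_0^1\Theta'(y\phi')\,\zeta'\,dx\quad(y>0),\qquad
J(\phi,\zeta,0)=-\frac{(2p+1)c_p}2\int_0^1(\phi')^{2p}\zeta'\,dx .
\]
This function is jointly continuous for the topology of $C^2\times C^1\times[0,\infty)$. At $y=0$, this follows from \eqref{eq:taylor} and $\int\zeta'=0$. For $y>0$, approximate $\Theta'$ in $L^1$ by continuous functions and use $\|F(y\phi')\|_{L^1}\le\|F\|_{L^1}/(y\min\phi'')$. Since $\Theta'$ is positive on $[0,s_p)$ and vanishes beyond $s_p$, we also have
\begin{equation}\label{eq:top}
\zeta'>0\text{ on }[0,x_1]\quad\Longrightarrow\quad J(\phi,\zeta,y)>0\ \text{ for }\ s_p/\phi'(x_1)\le y<s_p/m_\phi .
\end{equation}
This implication is an infinitesimal form of \cite[Theorem 4.2]{LER}. Our aim is to find $\zeta$ with
\begin{equation}\label{eq:good}
\zeta'(0)>0,\qquad\zeta'(1)>0,\qquad J(\phi,\zeta,y)>0\ \text{ for all }\ 0\le y<s_p/m_\phi .
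\end{equation}

Since $\rho(\phi)>R_p$, the interval $(\log m_\phi,\log\overline m_\phi-\ell)$ is not empty. Choose a nonzero smooth function $\chi\ge0$ with compact support in it, and put
\[
W=\chi*(\eta\mathbf 1_{(0,\ell)}),\qquad\zeta_0=W(\log\phi') .
\]
Then $W$ is smooth with compact support in $(\log m_\phi,\log\overline m_\phi)$. Hence $\zeta_0$ is $C^1$ and vanishes near $0$ and $1$. For $y=s_pe^{-v}$, the substitution $t=\log\phi'(x)$ and \eqref{eq:Z} give
\[
y^{2p}J(\phi,\zeta_0,y)=(\kappa*W')(v)=(\chi*Z)'(v)=\chi(v)+\int_\ell^\infty\chi(v-t)Z'(t)\,dt\ge0 .
\]
Define $x_1\in(0,1)$ by $\log\phi'(x_1)=\ell+\max\supp\chi$. The last integral is positive for $v\ge\log\phi'(x_1)$. By \eqref{eq:taylor}, $e^{2pu}\kappa'(u)$ has a positive limit as $u\to\infty$. By \eqref{eq:Z}, so does $e^{2pv}Z'(v)$, and therefore $J(\phi,\zeta_0,0)>0$. Thus $J(\phi,\zeta_0,\cdot)$ is nonnegative everywhere, and positive on the compact interval $[0,s_p/\phi'(x_1)]$. Now take $\zeta_1\in C^1$ vanishing at both endpoints, with $\zeta_1'>0$ on $[0,x_1]\cup\{1\}$. By \eqref{eq:top}, $\zeta=\zeta_0+\eps\zeta_1$ satisfies \eqref{eq:good} for small $\eps>0$.

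Property \eqref{eq:good} is open in $(\phi,\zeta)$. Indeed, fix $x_2>0$ with $\zeta'>0$ on $[0,x_2]$, and fix $y_2\in(s_p/\phi'(x_2),s_p/m_\phi)$. For nearby pairs, positivity on $[0,y_2]$ follows by continuity, and positivity on the rest of the range follows from \eqref{eq:top}. We may therefore take $\zeta$ to be a polynomial, and choose $\sigma_0$ so that, for $|\sigma|\le\sigma_0$, the map $\phi_\sigma=\phi+\sigma\zeta$ is a convex element of $\Cset$ and $(\phi_\sigma,\zeta)$ satisfies \eqref{eq:good}.

Since $\Theta$ is absolutely continuous,
\[
\Psi_{\phi_{\sigma_2}}(y)-\Psi_{\phi_{\sigma_1}}(y)=y^{2p+1}\int_{\sigma_1}^{\sigma_2}J(\phi_\sigma,\zeta,y)\,d\sigma .
\]
The integrand is positive if $y<s_p/m_{\phi_\sigma}$, and zero otherwise. This gives (D1). Condition (D2) follows from $\frac d{d\sigma}\int(\phi_\sigma')^{2p+1}=-2J(\phi_\sigma,\zeta,0)/c_p<0$, and (D3) follows from \eqref{eq:good}.
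\end{proof}

\section{Ordering of individual eigenfrequencies}\label{sec:indiv}
Through Theorem \ref{thm:weyl}, an inequality between symbols orders all but $o(n)$ eigenfrequencies. In this section, we deal with the remaining ones for smooth reparametrizations. For $\phi\in\Dset\cap C^\infty([0,1])$, let $P_h$ be the projection of $H^1_0(0,1)$ onto $V_h$ that is orthogonal for the norm $\|v'\|$. The first lemma is a weighted and uniform version of the Bernoulli-function asymptotics of Barrow and Smith \cite{BaS}.

\begin{lemma}\label{lem:approx}
Let $h\to0$, and let $v\in C^\infty([0,1])\cap H^1_0(0,1)$ depend on $h$ in such a way that $z=v\circ\phi$ satisfies $h\|z^{(p+2)}\|=o(\|z^{(p+1)}\|)$. Then
\[
\|(v-P_hv)'\|^2=(c_p+o(1))\,h^{2p}\int_0^1\frac{|z^{(p+1)}|^2}{\phi'}\,dx .
\]
\end{lemma}

\begin{proof}
Let $F=z^{(p+1)}$. If $F=0$, both sides vanish, so we normalize $\|F\|=1$. Then $h\|F\|_{H^1}\to0$ and $h\|F\|_\infty^2\le Ch\|F\|_{H^1}\to0$. The quantity $\|(v-P_hv)'\|$ is the distance, in $L^2(dx/\phi')$, from $z'$ to the splines in $\mathbb S^{p-1}$ with zero integral. Let $\beta$ be the $1$-periodic extension of $B_p/p!$, where $B_p$ is the Bernoulli polynomial. Then $\int_0^1\beta=0$, $\int_0^1\beta^2=c_p$, and $x^p/p!-h^p\beta(x/h)\in\mathbb S^{p-1}$. Put $e=h^pF\beta(\cdot/h)$.

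For each $N^{p-1}_j$, choose a cell in its support. Given $f$, project it in $L^2$ onto the polynomials of degree $p$ on that cell. Expand the result in the basis formed by $\beta(\cdot/h)$ and the $p$ active B-splines, and let $\mu_j(f)$ be the coefficient of $N_j^{p-1}$. The operator $\mathcal Qf=\sum_j\mu_j(f)N_j^{p-1}$ is local and uniformly bounded in $L^2$. It reproduces $\mathbb S^{p-1}$ and annihilates $\beta(\cdot/h)$. Hence $f-\mathcal Qf=h^pf^{(p)}\beta(\cdot/h)$ for polynomials $f$ of degree at most $p$, and local Taylor expansion gives
\[
\|z'-\mathcal Qz'-e\|\le Ch^{p+1}\|F'\|=o(h^p).
\]
Since $\int z'=0$ and $\int e=O(h^{p+1}\|F'\|)$, the integral of $\mathcal Qz'$ is $o(h^p)$. It can be removed by subtracting a constant.

It remains to see that $e$ is almost orthogonal to $\mathbb S^{p-1}$. The integer translates of a cardinal B-spline sum to one, so $\int\beta(x/h)N_j^{p-1}dx=0$ for all but $O(1)$ boundary indices. For the interior indices,
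\[
\Big|\int eN_j^{p-1}/\phi'\Big|\le Ch^{p+3/2}\|(F/\phi')'\|_{L^2(\supp N_j^{p-1})} .
\]
For the boundary indices we use the bound $Ch^{p+1}\|F\|_\infty$. By stability of the basis, the orthogonal projection of $e$ onto $\mathbb S^{p-1}$ has norm at most $Ch^p(h\|F\|_{H^1}+h^{1/2}\|F\|_\infty)=o(h^p)$. The distance in question is thus $(\int e^2/\phi')^{1/2}+o(h^p)$. Finally, averaging $\beta^2$ over each cell gives $\int e^2/\phi'=h^{2p}(c_p\int F^2/\phi'+o(1))$.
\end{proof}

We next estimate the low eigenvalues in terms of
\[
I_k(\phi)=\int_0^1\frac{|(u_k\circ\phi)^{(p+1)}|^2}{\phi'}\,dx .
\]
Given Lemma \ref{lem:approx}, part (i) below is classical \cite{BO}. We include it because one argument gives both parts.

\begin{proposition}\label{prop:low}
Let $\phi\in\Dset\cap C^\infty([0,1])$.
\begin{itemize}
\item[(i)] For fixed $k$ and $h\to0$, \ $\lambda^\phi_{k,h}-\lambda_k=(c_pI_k(\phi)+o(1))\,h^{2p}$.
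\item[(ii)] For $k\to\infty$ and $kh\to0$, \ $\lambda^\phi_{k,h}/\lambda_k-1=\big(c_p\int_0^1(\phi')^{2p+1}dx+o(1)\big)(k\pi h)^{2p}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $T$ be the inverse of the Dirichlet Laplacian on $L^2(0,1)$, and let $E=T-P_hT$. Then $\langle Ef,f\rangle=\|(Tf-P_hTf)'\|^2$, so $0\le E\le Ch^2$. For $\lambda>0$ and a bounded self-adjoint operator $B$, let $\iota(B)$ be the largest dimension of a subspace on which $\lambda T-1-B$ is positive definite. This number is nonincreasing in $B$. The nonzero eigenvalues of $P_hT$ are the $1/\lambda_{k,h}^\phi$, so
\[
\iota(\lambda E)=\#\{k:\lambda^\phi_{k,h}<\lambda\}.
\]
Fix $\sigma\in(0,1/2)$, and let $\Pi$ be the orthogonal projection onto the span of the $u_j$ with $|\lambda/\lambda_j-1|\le\sigma$. For $B\ge0$, the Cauchy--Schwarz inequality gives
\[
(1-\sigma)\Pi B\Pi-\frac{\|B\|}\sigma(1-\Pi)\le B\le(1+\sigma)\Pi B\Pi+\frac{2\|B\|}\sigma(1-\Pi).
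\]
On the range of $1-\Pi$, the eigenvalues of $\lambda T-1$ have modulus larger than $\sigma$. Therefore
\begin{equation}\label{eq:split}
\iota\big((1+\sigma)\Pi B\Pi\big)\le\iota(B)\le\iota\big((1-\sigma)\Pi B\Pi\big)\qquad\text{if }B\ge0,\ \|B\|<\sigma^2/2 .
\end{equation}

For (i), take $\lambda=\lambda_k+ah^{2p}$ with $a$ fixed, and $\sigma$ so small that $\Pi$ projects onto $u_k$ for small $h$. Then $\iota((1\pm\sigma)\lambda\Pi E\Pi)$ equals $k$ if
\[
\lambda/\lambda_k-1-(1\pm\sigma)\lambda\langle Eu_k,u_k\rangle=\lambda_k^{-1}h^{2p}\big(a-(1\pm\sigma)c_pI_k(\phi)+o(1)\big)
\]
is positive, and $k-1$ otherwise. Here we used Lemma \ref{lem:approx}. Since $a$ and $\sigma$ are arbitrary, \eqref{eq:split} gives (i).

For (ii), let $\lambda\to\infty$ and $\lambda h^2\to0$. Put $\alpha=c_p(\lambda h^2)^p$ and $\omega=(\phi'\circ\phi^{-1})^{2p}$, so that $\int\omega=\int(\phi')^{2p+1}$. Let $f=\Pi f$ and $v=Tf$. Then $v$ is a sine polynomial, $\|v^{(i)}\|$ is comparable to $\lambda^{i/2-1}\|f\|$, and $\|v^{(i+2)}+\lambda v^{(i)}\|\le2\sigma\lambda\|v^{(i)}\|$. The product $v^{(i)}v^{(i+1)}$ vanishes at both endpoints, so integration by parts gives
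\[
\int\omega|v^{(i+1)}|^2=(1+O(\sigma)+o(1))\,\lambda\int\omega|v^{(i)}|^2 .
\]
Lemma \ref{lem:approx} applies to $v$. Using the chain rule and $v''=-f$, we obtain, uniformly in $f$,
\[
\lambda\langle Ef,f\rangle=(c_p+o(1))\,\lambda h^{2p}\int\omega|v^{(p+1)}|^2=(1+O(\sigma)+o(1))\,\alpha\int\omega f^2 .
\]
Given $\eps\in(0,1/2)$, choose $\sigma$ small. Applying \eqref{eq:split} to $\lambda E$ and to the operators of multiplication by $b_\pm=(1\pm\eps)\alpha\omega$, we find that eventually
\begin{equation}\label{eq:sandwich}
\iota(b_+)\le\#\{k:\lambda^\phi_{k,h}<\lambda\}\le\iota(b_-).
\end{equation}
Now $\iota(b_\pm)$ is the number of Dirichlet eigenvalues $\mu_k^\pm<\lambda$ of $-v''=\mu c^2v$, where $c=(1+b_\pm)^{-1/2}$. The Pr\"ufer angle, defined by $\tan\vartheta=\sqrt\mu\,cv/v'$, satisfies $\vartheta'=\sqrt\mu\,c+\frac{c'}{2c}\sin2\vartheta$. Hence $\sqrt{\mu^\pm_k}\int c=k\pi+O(\alpha)$, that is,
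\[
\mu_k^\pm=\lambda_k\Big(1+(1\pm\eps)\alpha\int\omega+O(\alpha^2+\alpha/k)\Big).
\]
Take $\lambda=\lambda_k\big(1+(1\pm2\eps)c_p(k\pi h)^{2p}\int\omega\big)$, for which $\alpha=(c_p+o(1))(k\pi h)^{2p}$. With the upper sign, eventually $\mu_k^+<\lambda$, and \eqref{eq:sandwich} gives $\lambda^\phi_{k,h}<\lambda$. With the lower sign, eventually $\mu_k^->\lambda$, and \eqref{eq:sandwich} gives $\lambda^\phi_{k,h}\ge\lambda$. This proves (ii).
\end{proof}

\begin{theorem}\label{thm:k0}
Let $\phi,\psi\in\Cset\cap C^\infty([0,1])$, and assume that $\psi$ dominates $\phi$. Then there are $k_0$ and $n_0$ such that
\[
\lambda^\psi_{k,h}<\lambda^\phi_{k,h}\qquad\text{for all }n\ge n_0\text{ and }k_0\le k\le N .
\]
If, in addition, $I_k(\psi)<I_k(\phi)$ for all $k\ge1$, one can take $k_0=1$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:low}(ii) and (D2), there are $k_0$ and $y_1>0$ such that the inequality holds whenever $k\ge k_0$ and $k\pi h\le y_1$. Fix $y_2\in(s_p/m_\psi,s_p/m_\phi)$; we may assume $y_1<y_2$. Let $k\ge k_0$ and $y=h(\lambda^\psi_{k,h})^{1/2}$. Since $y\ge k\pi h$, the case $y\le y_1$ is settled.

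The case $y_1\le y\le y_2$ follows the idea of \cite[Theorem 4.1]{LER}. If $\lambda^\phi_{k,h}\le\lambda^\psi_{k,h}$, then $\phi$ has at least $k$ scaled eigenfrequencies in $[0,y]$, while $\psi$ has fewer than $k$ in $[0,y)$. For large $n$ this contradicts Theorem \ref{thm:weyl}, because $\Psi_\psi-\Psi_\phi$ has a positive minimum on $[y_1,y_2]$.

Let now $y\ge y_2$. On $\mathbb R^N$, consider the quadratic form
\[
\mathcal A_\phi(\mathbf c)=\mathbf c^T(y^{-2}hK_\phi-h^{-1}M_\phi)\,\mathbf c ,
\]
and likewise $\mathcal A_\psi$. Their matrices are banded, with entries bounded uniformly in $n$ and $y\ge y_2$. By (D3), we can choose smooth functions with $\chi_0^2+\chi_1^2=1$ on $[0,1]$, such that $\psi'>\phi'$ on $\supp\chi_0$ and $\supp\chi_1\subset(0,1)$. Write $\chi_i\mathbf c=(\chi_i(j/N)\mathbf c_j)_j$. Since $1-\sum_i\chi_i(x)\chi_i(x')=O(|x-x'|^2)$, we have the discrete IMS localization formula (cf.\ \cite{CFKS})
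\[
\mathcal A_\psi(\mathbf c)=\mathcal A_\psi(\chi_0\mathbf c)+\mathcal A_\psi(\chi_1\mathbf c)+O(h^2)|\mathbf c|^2 .
\]
For large $n$, the vector $\chi_1\mathbf c$ involves only uniform B-splines. As $\psi'\ge m_\psi$, the value $\mathcal A_\psi(\chi_1\mathbf c)$ is bounded above by the Toeplitz form generated by
\[
\frac{f_p}{y_2^2m_\psi}-m_\psi g_p\le\Big(\frac{s_p^2}{y_2^2m_\psi}-m_\psi\Big)g_p<0 .
\]
On the support of the spline with coefficients $\chi_0\mathbf c$, the difference $\psi'-\phi'$ has a positive lower bound for large $n$. By \eqref{eq:KM} and stability of the basis, there is thus $a>0$, independent of $n$ and $y$, with
\[
\mathcal A_\psi(\chi_1\mathbf c)\le-a|\chi_1\mathbf c|^2,\qquad\mathcal A_\psi(\chi_0\mathbf c)\le\mathcal A_\phi(\chi_0\mathbf c)-a|\chi_0\mathbf c|^2 .
\]
Hence $\mathcal A_\phi(\chi_0\mathbf c)\ge\mathcal A_\psi(\mathbf c)+\frac a2|\mathbf c|^2$ for large $n$. The form $\mathcal A_\psi$ is nonnegative on a subspace $X$ of dimension $N-k+1$. Multiplication by $\chi_0$ is therefore injective on $X$, and $\mathcal A_\phi$ is positive definite on $\chi_0X$. By the min-max principle, $\lambda^\phi_{k,h}>y^2/h^2=\lambda^\psi_{k,h}$.

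The last assertion follows from Proposition \ref{prop:low}(i), applied to the finitely many $k<k_0$.
\end{proof}

We can now show that Theorem \ref{thm:obs} is sharp even if every index has to be ordered.

\begin{theorem}[Ordering of all eigenfrequencies]\label{thm:all}
Let $p\ge1$ and $R>R_p$. There are convex $\phi,\psi\in\Cset\cap C^\infty([0,1])$ with $\rho(\phi),\rho(\psi)<R$, and $n_0$, such that
\[
\lambda_k\le\lambda^\psi_{k,h}<\lambda^\phi_{k,h}\qquad\text{for all }n\ge n_0\text{ and }1\le k\le N .
\]
No pair in $\Cset$ with $\rho(\phi)\le R_p$ satisfies these inequalities.
\end{theorem}

\begin{proof}
The last statement follows from Theorem \ref{thm:obs}, since mirrored maps have equal eigenvalues.

Let $\phi_0\in\Cset$ be a convex quadratic with $R_p<\rho(\phi_0)<R$. Theorem \ref{thm:chain} provides a convex polynomial $\psi$ that dominates $\phi_0$ and has $\rho(\psi)<R$. We now perturb $\phi_0$ so as to worsen its lowest modes while hardly changing its symbol. Choose smooth, even, $1$-periodic functions $\varrho_j\ge0$ with $\int_0^1\varrho_j=1$ and $\int_0^1\varrho_j^2\to\infty$. For $j\ge1$, define $\phi_j$ by
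\[
\phi_j''(x)=\tfrac12\phi_0''\,(1+\varrho_j(jx)),\qquad\phi_j(0)=0,\qquad\phi_j'(0)=\phi_0'(0).
\]
The function $\phi_j'-\phi_0'$ is odd, $1/j$-periodic and $O(1/j)$. Hence $\phi_j\in\Cset$, it has the same endpoint slopes as $\phi_0$, and $\phi_j\to\phi_0$ in $C^1$.

For large $j$, the map $\psi$ dominates $\phi_j$. Conditions (D2) and (D3) are clear. The function $(\Theta(s)-s)/s^{2p+1}$ is continuous on $[0,\infty)$, so $y^{-2p-1}(\Psi_\psi-\Psi_{\phi_j})$ converges uniformly on $[0,s_p/m_\psi]$. Its limit is continuous, and positive by (D1) and (D2) for $\phi_0$. On $[s_p/m_\psi,s_p/m_{\phi_j})$ we have $\Psi_\psi=\pi>\Psi_{\phi_j}$. This gives (D1).

By Theorem \ref{thm:k0}, it remains to prove that, for large $j$, $I_k(\phi_j)>I_k(\psi)$ for all $k$. Otherwise, along a subsequence, $I_{k_j}(\phi_j)\le I_{k_j}(\psi)$, where $k_j$ is constant or tends to infinity.

If $k_j=k$ is constant, then $u_k\circ\phi_j$ is bounded in $H^{p+1}$, hence in $H^2$. But $(u_k\circ\phi_j)''=u_k'(\phi_j)\phi_j''+O(1)$. On a fixed interval near $0$, the factor $u_k'(\phi_j)$ is bounded away from zero, while the $L^2$ norm of $\phi_j''$ tends to infinity. This is a contradiction.

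If $k_j\to\infty$, put $\nu_j=k_j\pi$. Then $\nu_j^{-2p-2}I_{k_j}(\psi)\to\int(\psi')^{2p+1}$. Fix $L>0$ and let $F_{j,x}(t)=u_{k_j}(\phi_j(x+t/\nu_j))$ for $0\le t\le L$. By Fubini's theorem,
\[
\nu_j^{-2p-2}I_{k_j}(\phi_j)\ge\int_0^{1-L/\nu_j}\frac1L\int_0^L\frac{|F_{j,x}^{(p+1)}(t)|^2}{\phi_j'(x+t/\nu_j)}\,dt\,dx .
\]
For fixed $x\in(0,1)$, every subsequence of $(F_{j,x})_j$ has a further subsequence that converges uniformly to $\sqrt2\sin(\phi_0'(x)t+\vartheta)$ for some $\vartheta$. Lower semicontinuity of the $H^{p+1}$ seminorm and Fatou's lemma give
\[
\liminf_j\nu_j^{-2p-2}I_{k_j}(\phi_j)\ge\Big(1-\frac1{Lm_{\phi_0}}\Big)\int_0^1(\phi_0')^{2p+1}dx .
\]
For large $L$, this contradicts (D2). We may therefore take $\phi=\phi_j$ with $j$ large.
\end{proof}

\section{Conclusions, further comments, and future work}\label{sec:concl}
For every degree $p$, the symbol of a reparametrization in $\Cset$ can be lowered across the entire range exactly when its mesh ratio exceeds $R_p$. Above this threshold, every map lies in a totally ordered one-parameter family, which answers the question raised in \cite{LER}. At or below it, any gain on one part of the range is paid for on another. The same number governs the existence of pairs for which all $N$ eigenfrequencies are ordered on fine meshes. Since $R_p\to1$, each fixed map in $\Cset$ can be improved upon once the degree is large enough.

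Several questions remain. The ordering statements are asymptotic in $n$, and we have not estimated $n_0$ or $k_0$. We do not know whether $R_p$ decreases with $p$. The obstruction holds on all of $\Dset$, whereas the construction uses $\phi''\neq0$; it would be of interest to decide whether every map in $\Dset$ with $\rho(\phi)>R_p$ can be improved upon. Finally, the inversion formula of Lemma \ref{lem:inv} is one-dimensional, and we do not know whether a comparable threshold exists in higher dimensions.

\begin{thebibliography}{99}
\bibitem{BO} I. Babu\v{s}ka and J. E. Osborn, Finite element-Galerkin approximation of the eigenvalues and eigenvectors of selfadjoint problems, \emph{Math. Comp.} 52 (1989), 275--297.
\bibitem{BaS} D. L. Barrow and P. W. Smith, Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots, \emph{Quart. Appl. Math.} 36 (1978), 293--304.
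\bibitem{Bi} D. Bianchi, Analysis of the spectral symbol associated to discretization schemes of linear self-adjoint differential operators, \emph{Calcolo} 58 (2021); arXiv:2004.10058.
\bibitem{BS} D. Bianchi and S. Serra-Capizzano, Spectral analysis of finite-dimensional approximations of $1d$ waves in non-uniform grids, \emph{Calcolo} 55 (2018).
\bibitem{CdV} Y. Colin de Verdi\`ere, A semi-classical inverse problem II: reconstruction of the potential, in \emph{Geometric Aspects of Analysis and Mechanics}, Progr. Math. 292, Birkh\"auser, 2011.
\bibitem{CRBH} J. A. Cottrell, A. Reali, Y. Bazilevs and T. J. R. Hughes, Isogeometric analysis of structural vibrations, \emph{Comput. Methods Appl. Mech. Engrg.} 195 (2006), 5257--5296.
\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, \emph{Schr\"odinger Operators}, Springer, 1987.
\bibitem{Ek} S.-E. Ekstr\"om, I. Furci, C. Garoni, C. Manni, S. Serra-Capizzano and H. Speleers, Are the eigenvalues of the B-spline isogeometric analysis approximation of $-\Delta u=\lambda u$ known in almost closed form?, \emph{Numer. Linear Algebra Appl.} 25 (2018), e2198.
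\bibitem{EMZ} S. Ervedoza, A. Marica and E. Zuazua, Numerical meshes ensuring uniform observability of one-dimensional waves: construction and analysis, \emph{IMA J. Numer. Anal.} 36 (2016), 503--542.
\bibitem{GS} C. Garoni and S. Serra-Capizzano, \emph{Generalized Locally Toeplitz Sequences: Theory and Applications, Vol.~I}, Springer, 2017.
\bibitem{HCB} T. J. R. Hughes, J. A. Cottrell and Y. Bazilevs, Isogeometric analysis: CAD, finite elements, NURBS, exact geometry and mesh refinement, \emph{Comput. Methods Appl. Mech. Engrg.} 194 (2005), 4135--4195.
\bibitem{LER0} N. Lamsahel, A. El Akri and A. Ratnani, Eigenvalues distributions and control theory, arXiv:2401.01975 (2024).
\bibitem{LER} N. Lamsahel, A. El Akri and A. Ratnani, IGA Laplace eigenfrequencies distributions and estimations: impact of reparametrization on eigenfrequency behavior, arXiv:2510.12632 (2025).
\bibitem{LMRSS} N. Lamsahel, C. Manni, A. Ratnani, S. Serra-Capizzano and H. Speleers, Outlier-free isogeometric discretizations for Laplace eigenvalue problems: closed-form eigenvalue and eigenvector expressions, arXiv:2505.01487 (2025).
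\bibitem{MSS} C. Manni, E. Sande and H. Speleers, Application of optimal spline subspaces for the removal of spurious outliers in isogeometric discretizations, \emph{Comput. Methods Appl. Mech. Engrg.} 389 (2022), 114260.
\bibitem{RMS} D. Ricci, C. Manni and H. Speleers, Isogeometric discretizations for the spectrum of the Laplace operator: outlier-free spline bases, arXiv:2606.31843 (2026).
\bibitem{SC} S. G. Samko and R. P. Cardoso, Integral equations of the first kind of Sonine type, \emph{Int. J. Math. Math. Sci.} 2003, no.~57, 3609--3632.
\bibitem{Sch} L. L. Schumaker, \emph{Spline Functions: Basic Theory}, 3rd ed., Cambridge University Press, 2007.
\end{thebibliography}

\end{document}
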